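\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nil}{\langle\rangle}

\title{On the Limits of Re-Balancing Self-Interested Drivers by Sharing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well a ride-sourcing company can steer self-interested drivers by choosing which of them see the locations of the others, a control method introduced by Sadeghi and Smith. Each driver has only two possible responses. Nevertheless, we show that on general metric graphs it is NP-hard to approximate the minimum expected wait time within a factor of $1.727$. This is within $0.01$ of the bound $1+2/e$ known for $k$-median. It is also NP-hard to tell whether sharing information can reduce the wait by $42\%$ or by at most an arbitrarily small fixed fraction. Both results hold for identical drivers who maximize the fares of the requests to which they believe they are closest, less their travel cost: the first with equal fares, the second with fares that depend on the pick-up location. We also show that no rounding of the natural linear program can guarantee less than twice its value. Finally, if the company may show each driver any subset of the locations, then no finite approximation factor is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
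\end{abstract}

\section{Introduction}

The time a ride-sourcing customer waits for a pick-up depends on where the idle drivers are parked. The drivers choose these locations for their own profit, so the company can influence them only indirectly. Sadeghi and Smith~\cite{SS19} proposed to do so with information. A driver who sees the locations of her competitors may pick a different waiting location from one who does not, and the company decides who gets to see them.

They proved that the optimal decision is NP-hard to compute. They also gave a linear program (LP) rounding algorithm, without a performance bound, which was on average within $0.014\%$ of optimal on data from Manhattan. This leaves two questions. How close to optimal can an efficient algorithm be guaranteed to come? And can the method be extended from all-or-nothing sharing to the general problem described in~\cite{SS19}, where the company also chooses what each driver sees? We prove lower bounds for both.

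\emph{Related Work:} The NP-hardness proof in~\cite{SS19} is a reduction from satisfiability. Combined with H{\aa}stad's theorem~\cite{Has01} it excludes factors below $9/8$, and below $5/4$ if its long edges are given length $3$. The journal version~\cite{SSj} also treats the maximum wait time. We know of no stronger published lower bound for the expected wait time.

Sharing information is the case of the matroid median problem~\cite{KKNSS11} in which the facilities come in pairs and one of each pair is opened. Hence it has a $7.081$-approximation~\cite{KLS18}. To our knowledge, the best lower bound for matroid median, over all matroids, is the bound $1+2/e\approx1.736$ for $k$-median~\cite{JMS02}. That reduction relies on a budget of $k$ open facilities. It does not apply to pairs, where any number of drivers may be informed. When the budget is replaced by opening costs, it gives the bound $1.463$ for facility location~\cite{GK99}. Recent preprints report algorithms matching both constants~\cite{OAI26,HMM26}. If the company could place the drivers at any vertices it liked, the best lower bound we know of is $1.416$, proved under the Unique Games Conjecture~\cite{AL24}.

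Our reduction starts from Feige's hardness of coverage~\cite{Fei98}, in a form that holds for every number of sets~\cite{FLT04,EFS24}. From Guha and Khuller~\cite{GK99} we take the encoding of coverage by distances $1$ and $3$. The idea of composing a coverage instance with itself over several levels is due to Krishnaswamy and Sviridenko~\cite{KS12}, who obtained the bound $1.61$ for multilevel facility location. There the levels are part of the problem, whereas here they must be created by the movement of the drivers. Our driver model is adapted from Voronoi games on graphs~\cite{DT07}. Hardness results for choosing what to reveal in Bayesian routing games appear in~\cite{BCKS16}.

\emph{Contributions:} We make three contributions. First, we prove that sharing information is NP-hard to approximate within $1.727$ on general metric graphs, even for identical drivers with a simple profit function. The new ingredient is that a driver who moves leaves a vacancy, whose cost can be halved by moving a second driver, who in turn leaves a vacancy. Second, we give an example on which the LP of~\cite{SS19} has an integrality gap tending to $2$ and the rounding algorithm of~\cite{SS19} has an unbounded ratio. Third, we show that choosing what each driver sees is NP-hard to approximate within any factor. If each driver sees at most $r$ locations, then a constant factor is achievable in time $n^{r+O(1)}$, and the exponent is optimal up to the additive constant under the Strong Exponential Time Hypothesis (SETH).

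Section~\ref{sec:form} gives the model. Section~\ref{sec:share} contains the lower bounds for all-or-nothing sharing, and Section~\ref{sec:subset} those for sharing arbitrary subsets.

\section{Problem Formulation}
\label{sec:form}

We use the setting of~\cite{SS19}. There are $m$ drivers at locations $Q=\{q_1,\dots,q_m\}$ in a metric graph $G=(V,E,c)$, where $c(u,v)$ is the travel time. The next request arrives at $v$ with probability $p_a(v)$ and is served by the closest driver. Driver $i$ knows a set $I_i$ of locations of the \emph{other} drivers.

\emph{Drivers' objective:} Driver $i$ moves to a vertex in
\begin{equation}
\label{eq:driver}
\argmax_{u\in V}\; \mathcal V_i(u)-\sigma c(q_i,u),
\end{equation}
where $\sigma>0$ is the cost of driving and $\mathcal V_i(u)$ is the profit that she expects at $u$, given $I_i$. The control methods of~\cite{SS19} allow any such function. To show that our bounds do not depend on a contrived one, we also consider \emph{Voronoi drivers}, who all use
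\[
\mathcal V_i(u)=\sum_{v\in V}p_a(v)f(v)\,\mathbf 1\big[c(u,v)<c(q,v)\ \forall q\in I_i\big].
\]
Here $f(v)\ge0$ is the expected fare of a ride starting at $v$. We call $p_a(v)f(v)$ the \emph{value} of $v$, and say that the driver \emph{wins} $v$ at $u$ if the indicator is $1$. This is a one-ride model, simpler than the one used in the simulations of~\cite{SS19}. If $I_i=\emptyset$, then $\mathcal V_i$ is constant, so an uninformed Voronoi driver stays where she is.

\emph{Global objective:} The company minimizes the expected wait time of the resulting configuration $Q'$,
\[
D(Q')=\sum_{v\in V}p_a(v)\min_{q\in Q'}c(q,v).
\]

\section{Control by Sharing Information}
\label{sec:share}

In this section each driver is shown either all the other locations or none. Let $F_i=\{q'_{i,Q},q'_{i,\emptyset}\}$ consist of her two responses under~\eqref{eq:driver}.

\begin{problem}[Sadeghi and Smith~\cite{SS19}]
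\label{prob:share}
Given $G$, $p_a$ and $F_1,\dots,F_m$, choose one location from each $F_i$ so that the resulting configuration $Q'$ minimizes $D(Q')$.
\end{problem}

Let $D^*$ be the optimal value, and let $D_\emptyset$ be the expected wait time when no driver is informed. Our main result is the following.

\begin{theorem}
\label{thm:main}
The following hold for Problem~\ref{prob:share}, even if all travel times between distinct vertices are $1$, $2$ or $3$.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $D^*$ within $1.727$.
\item[(b)] For every fixed $\eta\in(0,0.4)$, it is NP-hard to distinguish $D^*\le D_\emptyset/1.727$ from $D^*\ge(1-\eta)D_\emptyset$.
\end{enumerate}
\end{theorem}

Part (b) concerns the percentage improvement over applying no control. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee an improvement of even $1\%$ on all instances where $42\%$ is available.

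We first prove the theorem, then extend it to Voronoi drivers, and then examine the LP.

\subsection{Proof of Hardness}
\label{sec:hard}

We reduce from the following problem.

\begin{lemma}[{\cite{Fei98}; \cite[Proposition 3.2]{EFS24}}]
\label{lem:feige}
Fix $\varepsilon\in(0,1/e)$. Given an integer $k$ and a family $\cS$ of subsets of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish two cases.

\textsc{Yes}: some $k$ sets of $\cS$ cover $U$.

\textsc{No}: every $\mathcal R\subseteq\cS$ leaves at least a fraction $e^{-|\mathcal R|/k}-\varepsilon$ of $U$ uncovered.
\end{lemma}

The statement in~\cite{EFS24} is for $|\mathcal R|\le Mk$, with any constant $M>1$. We take $M=\ln(1/\varepsilon)$, beyond which the inequality is trivial. We also add the empty set to $\cS$, which preserves both cases.

A \emph{word} is a sequence $s=S_1\cdots S_d$ of members of $\cS$, of length $|s|=d\le4$. The empty word is $\nil$, and the \emph{parent} of $sS$ is $s$. For $x\in U^d$ we write $x\in s$ if $x\in S_1\times\dots\times S_d$. Let $\gamma=0.73$, and let $w_1,\dots,w_4$ be as in Table~\ref{tab:const}. The instance is constructed as follows.
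\begin{enumerate}
\item Each word $s$ has a vertex $\beta_s$, its \emph{post}. Each nonempty word also has a vertex $\alpha_s$, its \emph{home}, and a driver with $F_s=\{\alpha_s,\beta_s\}$. No driver can occupy $\beta_{\nil}$.
\item Each \emph{point} $x\in U^4$ is a vertex.
\item Join each home $\alpha_{sS}$ to the post $\beta_s$ of its parent. Join each point $x$ to every post $\beta_s$ with $|s|=4$ and $x\in s$.
\item Let $c(u,v)$ be the minimum of $3$ and the number of edges on a shortest path from $u$ to $v$. This is a metric.
\item Each point has weight $|U|^{-4}$, each home $\alpha_s$ with $|s|=d$ has weight $\gamma w_d/k^d$, and each post has weight $0$. Let $Z$ be the total weight, and let $p_a$ be the weight divided by $Z$.
\end{enumerate}
The instance has polynomial size. We specify at the end which member of $F_s$ is the uninformed response.

A configuration is described by the set $T$ of words whose drivers are at their posts. Let $W(T)$ be $Z$ times its expected wait time. A point $x$ waits $1$ if it is \emph{covered}, meaning that $x\in s$ for some $s\in T$ of length $4$, and it waits $3$ otherwise. A vacated home waits $1$ if its parent's post is occupied, and at least $2$ otherwise.

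The intuition is that a driver at a post halves the cost of all the vacancies below it. To profit from this, the company must move many drivers with the same parent. In the \textsc{Yes} case these drivers can cover disjoint sets of points. In the \textsc{No} case they must overlap, and the weights are chosen so that the overlap cancels the saving.

To state the required property of the weights, let $\varphi(a,b)=b-a-a\ln(b/a)$ for $0<a\le b$. Maximizing over $X$ shows that
\begin{equation}
\label{eq:phi}
\varphi(a,b)+aX\ \ge\ b(1-e^{-X})\qquad\text{for all }X\ge0.
\end{equation}
The numbers in Table~\ref{tab:const} satisfy
\begin{equation}
\label{eq:weights}
\begin{aligned}
2w_d&\ge\varphi(a_{d+1},1) &&\text{for } d=1,2,3,\\
w_d&\ge\varphi(a_{d+1},a_d) &&\text{for } d=2,3.
\end{aligned}
\end{equation}

\begin{table}[t]
\centering
\caption{Parameters of the reduction.}
\label{tab:const}
\begin{tabular}{ccccc}
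\toprule
$d$ & $w_d$ & $a_d$ & $\varphi(a_{d+1},1)$ & $\varphi(a_{d+1},a_d)$\\
\midrule
$4$ & $0.5$ & $0.5$ & -- & --\\
$3$ & $0.0768$ & $0.83$ & $0.15342\ldots$ & $0.07659\ldots$\\
$2$ & $0.0077$ & $0.948$ & $0.01534\ldots$ & $0.00766\ldots$\\
$1$ & $0.0007$ & -- & $0.00137\ldots$ & --\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:yes}
In the \textsc{Yes} case, some $T$ has $W(T)=1.427707$.
\end{lemma}

\begin{proof}
Let $T$ consist of the nonempty words all of whose letters belong to the cover. It has $k^d$ words of length $d$, and it covers every point. The home of a word in $T$ of length at least $2$ waits $1$. The home of a word in $T$ of length $1$ waits $2$, because the driver whose only letter is the empty set is at home. All other homes wait $0$. Hence
\[
W(T)=1+\gamma(2w_1+w_2+w_3+w_4)=1.427707.\qedhere
\]
\end{proof}

Now fix any $T$. For $|s|=4$ let $h(s)=\mathbf 1[s\in T]$, and for $|s|<4$ define recursively
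\[
X(s)=\frac1k\sum_{S\in\cS}h(sS),\qquad h(s)=1-e^{-X(s)}.
\]
The next two lemmas bound both parts of $W(T)$ in terms of the single number $X(\nil)$.

\begin{lemma}
\label{lem:points}
In the \textsc{No} case, at least a fraction $e^{-X(\nil)}-4\varepsilon$ of the points is uncovered.
\end{lemma}

\begin{proof}
Given $\theta\in[0,1]^{\cS}$, form $\mathcal R$ by including each $S$ independently with probability $\theta_S$. Apply the \textsc{No} condition to $\mathcal R$, take expectations, and use Jensen's inequality. For $y$ uniform in $U$, this gives
\begin{equation}
\label{eq:frac}
\E_y\prod_{S\ni y}(1-\theta_S)\ \ge\ \exp\Big(-\frac1k\sum_{S}\theta_S\Big)-\varepsilon.
\end{equation}
For $0\le d\le4$ and $x\in U^d$, let
\[
P_d(x)=\prod_{|s|=d,\ x\in s}(1-h(s)).
\]
Then $P_0=e^{-X(\nil)}$, and $P_4(x)$ is the indicator that $x$ is uncovered. Fix $d<4$ and $x\in U^d$, and set
\[
\theta_S=1-\prod_{|s|=d,\ x\in s}(1-h(sS))\ \le\sum_{|s|=d,\ x\in s}h(sS).
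\]
Grouping words by their last letter gives $P_{d+1}(x,y)=\prod_{S\ni y}(1-\theta_S)$. By~\eqref{eq:frac},
\begin{align*}
\E_yP_{d+1}(x,y)&\ge\exp\Big(-\sum_{|s|=d,\ x\in s}X(s)\Big)-\varepsilon\\
&=P_d(x)-\varepsilon.
\end{align*}
Averaging over $x$ and combining the cases $d=0,1,2,3$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:homes}
The homes contribute at least $\gamma X(\nil)$ to $W(T)$.
\end{lemma}

\begin{proof}
Let $\tau(s)$ be the wait at $\alpha_s$. For $|s|=d\ge1$ define
\[
A(s)=w_d\,\tau(s)+\frac1k\sum_{S\in\cS}A(sS),
\]
where the sum is omitted if $d=4$. The homes contribute exactly $(\gamma/k)\sum_SA(S)$. We prove two claims by downward induction on $d$:
\begin{enumerate}
\item[(i)] if the post of the parent of $s$ is empty, then $A(s)\ge h(s)$;
\item[(ii)] if $d\ge2$, then $A(s)\ge a_dh(s)$.
\end{enumerate}
Recall that for $s\in T$ we have $\tau(s)\ge1$, and $\tau(s)\ge2$ under the hypothesis of (i). Since $w_4=a_4=1/2$, this proves both claims for $d=4$.

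Let $d<4$ and $s\notin T$. Then $\beta_s$ is empty, so (i) applies to every $sS$. Hence $A(s)\ge X(s)\ge h(s)$, which implies both claims.

Let $d<4$ and $s\in T$. Applying (ii) to every $sS$ gives
\[
A(s)\ge w_d\,\tau(s)+a_{d+1}X(s).
\]
By~\eqref{eq:phi} and~\eqref{eq:weights}, the right side is at least $h(s)$ when $\tau(s)\ge2$, and at least $a_dh(s)$ when $\tau(s)\ge1$ and $d\ge2$. This completes the induction.

Since $\beta_{\nil}$ is always empty, (i) holds for all words of length $1$. Summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g(X)=1+2e^{-X}+\gamma X$. Its minimum is attained at $X^*=\ln(2/\gamma)$ and equals
\[
g^*=1+\gamma+\gamma\ln(2/\gamma)=2.465736\ldots
\]
In the \textsc{No} case, Lemmas~\ref{lem:points} and~\ref{lem:homes} give, for every $T$,
\begin{equation}
\label{eq:no}
W(T)\ge g(X(\nil))-8\varepsilon\ge g^*-8\varepsilon.
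\end{equation}
For $\varepsilon\le10^{-6}$ we have $(g^*-8\varepsilon)/1.427707>1.72705$. Together with Lemma~\ref{lem:yes}, this proves (a).

For (b), take $\varepsilon\le\min\{10^{-6},\eta/5\}$. We may assume $k^4\ge2/\varepsilon$, since for bounded $k$ the coverage problem is solved by enumeration. Choose an integer $N$ with $|N-k^4X^*|\le1$. Build a set $T_0$ greedily: $N$ times, or until all points are covered, add the word of length $4$ that covers the most uncovered points.

In the \textsc{Yes} case, $k^4$ words cover all points, so each step covers at least a fraction $k^{-4}$ of the remaining ones. Thus at most a fraction $e^{-N/k^4}$ stays uncovered. Each vacated home waits $2$, since no word ending in the empty set is chosen. As $|g'|\le2$ on $[0,\infty)$, we obtain
\[
W(T_0)\le g(N/k^4)\le g^*+\varepsilon.
\]
Therefore $W(T_0)>g^*+\varepsilon$ rules out the \textsc{Yes} case, while $W(T_0)<g^*-8\varepsilon$ rules out the \textsc{No} case by~\eqref{eq:no}. In either event the coverage instance is decided.

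Otherwise, let the uninformed response of driver $s$ be $\beta_s$ if $s\in T_0$, and $\alpha_s$ if not. Then $D_\emptyset=W(T_0)/Z$, and
\begin{equation}
\label{eq:gap}
\begin{aligned}
D^*/D_\emptyset&<1/1.72705 &&\text{in the \textsc{Yes} case},\\
D^*/D_\emptyset&\ge\tfrac{g^*-8\varepsilon}{g^*+\varepsilon}\ge1-4\varepsilon &&\text{in the \textsc{No} case}.
\end{aligned}
\end{equation}
This proves (b).
\end{proof}

\subsection{Drivers' Model}

Problem~\ref{prob:share} takes the sets $F_i$ as input. We now show that the hard instances arise as the best responses of identical drivers. All informed drivers see the same snapshot, but each ignores her own location in it. This is enough to give each of them a different destination.

\begin{theorem}
\label{thm:voronoi}
On general metric graphs, statement (a) of Theorem~\ref{thm:main} holds for Voronoi drivers with equal fares, and statement (b) holds for Voronoi drivers with fares that depend on the pick-up location. In both cases all best responses are unique.
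\end{theorem}

\begin{proof}
Take an instance from Section~\ref{sec:hard}, and write $q_i=q'_{i,\emptyset}$ and $q'_i=q'_{i,Q}$. These $2m$ vertices are distinct. Extend the instance as follows.
\begin{enumerate}
\item Driver $i$ starts at $q_i$.
\item For each $i$ add two \emph{bait} vertices $b_i$ and $b'_i$. Join $b_i$ to $q_i$ and $q'_i$, and join $b'_i$ to $q'_i$, by edges of length $3$.
\item Attach two new vertices to each bait by edges of length $3.5$. At each of them place a new driver, called a \emph{guard} of that bait.
\item Give each bait value $5$, each original vertex $v$ value $p_a(v)$, and the remaining vertices value $0$. Let $\sigma=1$.
\end{enumerate}
We use the shortest path metric, which preserves the original distances. Uninformed drivers stay, so it remains to find the informed responses.

Every informed driver sees a guard at distance $3.5$ from each bait. She can therefore win $b'_j$ only at $b'_j$ or $q'_j$, and $b_j$ only at $b_j$, $q_j$ or $q'_j$. Unless she is driver $j$, she also sees a driver at distance $3$ from $b_j$, and can win $b_j$ only at $b_j$.

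Driver $i$ sees no driver closer than $3.5$ to $b_i$ or $b'_i$. Hence she wins both at $q'_i$, for a profit of at least $10-3=7$. Anywhere else she wins at most one bait, for a profit of at most $5+1=6$. So she moves to $q'_i$.

A guard wins at most one bait at any vertex. She earns $0$ by staying and at least $5-3.5$ at her own bait. Every other vertex is at distance at least $6.5$ and yields a negative profit. So she moves to her bait.

The original drivers thus have exactly the prescribed responses. Guards are always at distance at least $3$ from the original vertices, so they do not affect the waits there. The responses depend only on the values, and we are free to factor these into probabilities and fares.

For (a), let all fares equal $1+10m$. If the original drivers reach configuration $Q'$, then the expected wait time is at least $D(Q')/(1+10m)$, with equality when all guards are informed. Approximation factors are therefore preserved.

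For (b), spread a probability $\delta=\varepsilon/(10Z)$ evenly over the baits, scale the original probabilities by $1-\delta$, and choose the fares that give the stated values. A bait never waits more than $3.5$, and $D(Q')\ge1/Z$. Hence the new expected wait time lies between $(1-\delta)D(Q')$ and $(1+\varepsilon)(1-\delta)D(Q')$. The ratios in~\eqref{eq:gap} change by a factor of at most $1+\varepsilon$, which proves (b).
\end{proof}

\subsection{Linear-Program Rounding}

The LP of~\cite{SS19} has a variable $y_u\ge0$ for each member $u$ of each $F_i$, and the two variables of each pair sum to $1$. Each request is assigned fractionally, using $u$ to an extent of at most $y_u$. The rounding algorithm selects the location with the larger variable in each pair. The following example adapts the standard star example for the $k$-median LP (see~\cite{JMS02}) to pairs.

\begin{theorem}
For every $n\ge3$ and $\Lambda\ge2$, there is an instance of Problem~\ref{prob:share} on which $D^*$ is $2n/(n+1)$ times the LP value and the rounding algorithm returns $\Lambda D^*/2$.
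\end{theorem}

\begin{proof}
Take a star with center $o$, leaves $\ell_0,\dots,\ell_n$ and unit edges, together with a vertex $t$ at distance $\Lambda$ from all the others. Requests are uniform on the leaves and $t$, and we multiply all costs by $n+2$. Let $F_0=\{\ell_0,o\}$, and $F_i=\{\ell_i,t\}$ for $1\le i\le n$.

If no driver is at $t$, the cost is at least $\Lambda$. Otherwise some $\ell_i$ with $i\ge1$ is vacated. Either it waits $2$, or both it and $\ell_0$ wait $1$. Sending a single driver to $t$ costs $2$, so the optimum is $2$.

Let $z_i$ be the LP variable of the second location in $F_i$. Setting every $z_i=1/n$ costs $1+1/n$. In any LP solution, leaf $\ell_i$ costs at least $z_i+(z_i-z_0)_+$, and $t$ costs at least $(1-\sum_{i\ge1}z_i)_+$. For each $j$, the total is therefore at least $1+z_0+(z_j-z_0)_+\ge1+z_j$. In an optimal solution this forces $z_j\le1/n$ for all $j$. With $z=\max_jz_j$, the total is also at least $1+z+(\Lambda-1)(1-nz)\ge1+1/n$, because unserved demand at $t$ costs $\Lambda$ rather than $1$. So the LP value is $1+1/n$. Since $z_j<1/2$ for all $j$, the rounding leaves every driver at her leaf, at cost $\Lambda$.
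\end{proof}

\section{Control by Sharing a Subset of the Locations}
\label{sec:subset}

We now remove the all-or-nothing restriction.

\begin{problem}
\label{prob:subset}
Given a system of Voronoi drivers, choose for each driver $i$ a subset $I_i$ of the locations of the other drivers, so that the configuration $Q'$ of their best responses minimizes $D(Q')$.
\end{problem}

Ties in~\eqref{eq:driver} are broken by any fixed polynomial-time rule. Let $n$ bound the numbers of vertices and drivers. If we require $|I_i|\le r$, then all responses of each driver can be listed in time $n^{r+O(1)}$. Choosing one response per driver is a matroid median problem, so~\cite{KLS18} gives a constant factor in that time. The next result shows that this enumeration is essentially unavoidable.

\begin{theorem}
\label{thm:subset}
The following hold for Problem~\ref{prob:subset}, even with equal fares.
\begin{enumerate}
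\item[(a)] It is NP-hard to decide whether the optimal value is $0$. Hence no polynomial-time algorithm has a finite approximation factor unless $\mathrm P=\mathrm{NP}$.
\item[(b)] Assume SETH, fix $r\ge3$ and $\varepsilon\in(0,1)$, and require $|I_i|\le r$ for all $i$. Then no algorithm running in time $O(n^{r-\varepsilon})$ has a finite approximation factor.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from deciding whether a graph $H$ with $\nu$ vertices has a dominating set of size $r$, where $1\le r<\nu$. This is NP-hard. For fixed $r\ge3$, it has no $O(\nu^{r-\varepsilon})$-time algorithm under SETH~\cite{PW10}. Let $N[u]$ be the closed neighborhood of $u$ in $H$. The instance is as follows.
\begin{enumerate}
\item The vertices are $o$, $t$, and $x_v,d_v,e_v,e'_v$ for each vertex $v$ of $H$.
\item Let $\Lambda=20\nu-4r-2$. The distance is $\Lambda$ between $t$ and every $x_v$. It is also $\Lambda$ from each of $e_u,e'_u$ to $d_u$ and to every $x_v$ with $v\in N[u]$. All other distances are $\Lambda+1$, so this is a metric.
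\item The value of $t$ is $4\nu$, that of each $x_v$ is $1$, and that of each $e_v$ and $e'_v$ is $3\nu$. All other values are $0$. Arrival probabilities are proportional to values, so fares are equal.
\item One driver starts at $o$, and one at each $x_v$, $e_v$ and $e'_v$. Let $\sigma=1/4$, so that a move costs $5\nu-r-\frac12$ or $5\nu-r-\frac14$.
\end{enumerate}
A driver with $I_i\neq\emptyset$ can win only vertices within distance $\Lambda$ of her waiting location.

Suppose that $K$ is a dominating set of size $r$. Show the driver at $o$ the locations $\{x_v:v\in K\}$, and show the others nothing, so that they stay. At $t$ she wins $t$ and every $x_v$ with $v\notin K$. This has value $5\nu-r$, for a profit of $\frac14$. Since $K$ is dominating, she sees a driver at distance $\Lambda$ from every $e_u$ and $e'_u$, and also from $t$. Thus she wins nothing at $o$ or any $d_u$, a value of at most $1$ at any $x_v$, and a value of at most $4\nu-r$ at any $e_u$ or $e'_u$. So she moves to $t$. Every vertex of positive probability is then occupied, and $D(Q')=0$.

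Conversely, suppose that $D(Q')=0$. Then some driver $i$ moves to $t$, and so $I_i\ne\emptyset$. Let
\[
K=\{v: c(q,x_v)\le\Lambda\text{ for some }q\in I_i\}.
\]
At $t$ she wins a value of $5\nu-|K|$. Staying has nonnegative profit, so $5\nu-|K|\ge5\nu-r-\frac12$, which gives $|K|\le r$.

Suppose that $K\cap N[u]=\emptyset$ for some $u$. Then $I_i$ contains no $x_v$ with $v\in N[u]$. It contains neither $e_u$ nor $e'_u$, since these are at distance $\Lambda$ from $x_u$. No other driver starts within distance $\Lambda$ of $e_u$ or $e'_u$, so driver $i$ wins both at $d_u$, for a value of $6\nu$. Her value at $t$ is at most $5\nu$, and the travel costs differ by at most $\frac14$. She would therefore strictly prefer $d_u$ to $t$, a contradiction. Hence $K$ is dominating, which proves (a).

For (b), the control in the first direction has $|I_i|\le r$. The instance has $4\nu+2$ vertices and is built in $O(\nu^2)$ steps. An algorithm with a finite factor must return a control of value $0$ when one exists. For fixed $r$, we can then compute and test the set $K$ of every driver in $O(\nu^2)$ steps in total.
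\end{proof}

\begin{remark}[Cost of all-or-nothing sharing]
In this instance, a fully informed driver has $|K|=\nu>r$ and does not move to $t$. Every all-or-nothing control therefore has positive expected wait time, even when sharing a subset achieves $0$. The restriction made in~\cite{SS19} can thus lose an unbounded factor, while removing it destroys constant-factor approximability unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Conclusion}

This paper gave lower bounds for re-balancing drivers by sharing information. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time factor for all-or-nothing sharing is at least $1.727$, and for arbitrary subsets it is infinite. Guarantees measured against the natural LP cannot be below $2$. We have not determined the exact threshold for Problem~\ref{prob:share}, and in particular not whether it reaches $1+2/e$. Our hardness reductions also use general metrics, so better guarantees may be possible on planar road networks.

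\begin{thebibliography}{17}

\bibitem{SS19}
A.~Sadeghi and S.~L. Smith, ``On re-balancing self-interested agents in ride-sourcing transportation networks,'' in \emph{IEEE Conference on Decision and Control}, 2019. arXiv:1909.04615.

\bibitem{Has01}
J.~H{\aa}stad, ``Some optimal inapproximability results,'' \emph{Journal of the ACM}, vol.~48, no.~4, 2001.

\bibitem{SSj}
A.~Sadeghi and S.~L. Smith, ``Re-balancing self-interested drivers in ride-sharing networks to improve customer wait-time,'' \emph{IEEE Transactions on Control of Network Systems}.

\bibitem{KKNSS11}
R.~Krishnaswamy, A.~Kumar, V.~Nagarajan, Y.~Sabharwal, and B.~Saha, ``The matroid median problem,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2011.

\bibitem{KLS18}
R.~Krishnaswamy, S.~Li, and S.~Sandeep, ``Constant approximation for $k$-median and $k$-means with outliers via iterative rounding,'' in \emph{ACM Symposium on Theory of Computing}, 2018.

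\bibitem{JMS02}
K.~Jain, M.~Mahdian, and A.~Saberi, ``A new greedy approach for facility location problems,'' in \emph{ACM Symposium on Theory of Computing}, 2002.

\bibitem{GK99}
S.~Guha and S.~Khuller, ``Greedy strikes back: Improved facility location algorithms,'' \emph{Journal of Algorithms}, vol.~31, no.~1, pp. 228--248, 1999.

\bibitem{OAI26}
OpenAI, ``The approximation threshold for metric $k$-median,'' preprint, 2026. \url{github.com/openai/math}.

\bibitem{HMM26}
M.~Hajiaghayi, M.~Mahdian, and V.~Mirrokni, ``Metric facility location at the approximation threshold,'' arXiv:2611.35229, 2026.

\bibitem{AL24}
A.~Anand and E.~Lee, ``Separating $k$-median from the supplier version,'' arXiv:2401.13819, 2024.

\bibitem{Fei98}
U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{Journal of the ACM}, vol.~45, no.~4, 1998.

\bibitem{FLT04}
U.~Feige, L.~Lov\'asz, and P.~Tetali, ``Approximating min sum set cover,'' \emph{Algorithmica}, vol.~40, 2004.

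\bibitem{EFS24}
T.~Ezra, M.~Feldman, and M.~Schlesinger, ``On the (in)approximability of combinatorial contracts,'' in \emph{Innovations in Theoretical Computer Science}, 2024. Numbering as in arXiv:2311.18425.

\bibitem{KS12}
R.~Krishnaswamy and M.~Sviridenko, ``Inapproximability of the multi-level uncapacitated facility location problem,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2012.

\bibitem{DT07}
C.~D\"urr and N.~K. Thang, ``Nash equilibria in Voronoi games on graphs,'' arXiv:cs/0702054, 2007.

\bibitem{BCKS16}
U.~Bhaskar, Y.~Cheng, Y.~K. Ko, and C.~Swamy, ``Hardness results for signaling in Bayesian zero-sum and network routing games,'' arXiv:1512.03543, 2015.

\bibitem{PW10}
M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2010.

\end{thebibliography}

\end{document}
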